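# A Short Proof of a Bicriteria Approximation for the Distance-Constrained Matroid Median Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Kamiyama introduced the distance-constrained matroid median problem. In this problem, we open an independent set of facilities in a finite metric space so that every client has an open facility within a common threshold, and we minimize the opening cost plus the weighted connection cost. Kamiyama proved that, given a polynomial-time independence test, one can in polynomial time either certify infeasibility or find a solution within a factor 11 of the threshold and a factor 16 of the optimal cost. We give a short proof of this theorem, with the factors improved to 5 and 9. After solving the natural linear program, our algorithm makes one greedy pass over the balls of the metric and applies matroid intersection once. The rounding adapts a method of Bajpai, Chakrabarty, Chekuri, and Negahbani for center problems with outliers.

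## 1 Introduction

The $k$-center problem and the $k$-median problem judge a set of $k$ facilities by the largest and by the total distance travelled by the clients, respectively. Both have been studied with a matroid constraint in place of the bound $k$. Chen, Li, Liang, and Wang [5] gave a 3-approximation algorithm for the matroid center problem. For the matroid median problem, Krishnaswamy, Kumar, Nagarajan, Sabharwal, and Saha [11] obtained the ratio 16. It was lowered to 9 by Charikar and Li [4], to 8 by Swamy [14], and to 7.081 by Krishnaswamy, Li, and Sandeep [12].

Alamdari and Shmoys [1] combined the two objectives by adding a distance threshold to the $k$-median problem. They gave a $(4,8)$-bicriteria approximation algorithm, where the first factor refers to the threshold and the second to the cost. Kamiyama [10] introduced the matroid version of their problem and obtained the guarantee $(11,16)$. Bajpai and Chekuri [3] improved this to $(9,8)$, and also obtained $(5+8\varepsilon,\,4+2/\varepsilon)$ for every fixed $\varepsilon>0$. These algorithms for the matroid version first consolidate the demands and then round in several stages.

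In this paper, we prove Kamiyama's theorem, with the guarantee $(5,9)$, by a single rounding step. The step is based on the path-packing method of Bajpai, Chakrabarty, Chekuri, and Negahbani [2]. Section 2.2 explains what we take from their work and compares our proof with the earlier ones.

## 2 Preliminaries

### 2.1 Notation and basics of matroids

For a vector $z$ indexed by a finite set $U$ and a subset $S$ of $U$, we write $z(S):=\sum_{u\in S}z(u)$. For a matroid $\mathbf M$ on $U$ with rank function $\mathrm{rk}_{\mathbf M}$, let

$$\mathbf P_{\mathbf M}:=\{z\in\mathbb R_+^U \mid z(S)\le \mathrm{rk}_{\mathbf M}(S)\text{ for all }S\subseteq U\}.$$

Every matroid is given by a polynomial-time independence test. The separation problem for $\mathbf P_{\mathbf M}$ can then be solved in polynomial time [8].

Our only rounding tool is Edmonds' theorem on the matroid intersection polytope, together with the algorithmic form of Carathéodory's theorem.

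**Lemma 1** ([7]; see [13, Section 41.4] and [8, Theorem 6.5.11]) *Let $\mathbf M_1,\mathbf M_2$ be matroids on the same ground set, and let $q$ be a rational vector in $\mathbf P_{\mathbf M_1}\cap\mathbf P_{\mathbf M_2}$. In polynomial time, we can write $q$ as a convex combination of characteristic vectors of common independent sets of $\mathbf M_1$ and $\mathbf M_2$.*

We regard such a combination as a random common independent set. It has polynomially many outcomes, each of positive probability, and it contains each element $e$ with probability $q(e)$.

### 2.2 Problem formulation

An instance of the *distance-constrained matroid median problem* consists of a finite metric space $(V,d)$, opening costs $f\colon V\to\mathbb Q_+$, demands $\omega\colon V\to\mathbb Q_+$, a matroid $\mathbf M$ on $V$, and a threshold $L\in\mathbb Q_+$. The distances are rational. For $X\subseteq V$, let $d(u,X):=\min_{v\in X}d(u,v)$, with $d(u,\emptyset):=\infty$. Since it is always best to connect a vertex to its nearest open facility, we describe a solution by the set $X$ of open facilities alone. The problem is

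$$
\begin{array}{ll}
\text{Minimize} & \mathrm{cost}(X):=f(X)+\sum_{u\in V}\omega(u)\,d(u,X)\\
\text{subject to} & X\text{ is independent in }\mathbf M,\\
& d(u,X)\le L\quad(\forall u\in V).
\end{array}\tag{1}
$$

Let $\mathsf{Opt}$ be its optimal value, with $\mathsf{Opt}:=\infty$ if it is infeasible. An independent set $X$ is a *$(\delta_1,\delta_2)$-bicriteria approximation solution* if $d(u,X)\le\delta_1L$ for all $u\in V$ and $\mathrm{cost}(X)\le\delta_2\mathsf{Opt}$. As in [10], an algorithm must either output such a solution or correctly report that (1) is infeasible.

The proof in [10] consolidates the demands, builds five successive fractional assignments, and rounds an auxiliary linear program. The proof in [3], which follows [14], consolidates the demands, computes a half-integral solution of an auxiliary program, clusters a second time, and applies matroid intersection. The iterative rounding of [12], which Deng [6] extended to objectives between center and median, splits facilities, discretizes the distances, and solves a sequence of changing linear programs. Our proof has no demand consolidation, intermediate solution, facility splitting, discretization, or iteration.

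Three ideas come from the 9-approximation algorithm of [2] for the priority matroid center problem with outliers: selecting balls in decreasing order of fractional coverage, routing the fractional opening of a facility through the selected balls that contain it, and bounding distances by a geometric series. In [2], each client has one radius, the radii are grouped into classes, and the routing is rounded as a submodular flow. Harris, Li, Pensyl, Srinivasan, and Trinh [9] had earlier proved a related probabilistic guarantee under a cardinality constraint, also for one radius per client.

Our main observation is that *all radii of all clients can be treated at once*. This controls the whole distribution of each connection distance, and therefore gives the threshold bound and the cost bound together. We also replace the radius classes by a single greedy rule, and we encode the routing as a bipartite matching by the standard device of splitting nodes.

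## 3 Integer Programming Formulation and Preprocessing

We use the same relaxation as [10].

$$
\begin{array}{ll}
\text{Minimize} & \sum_{v\in V}f(v)y(v)+\sum_{u,v\in V}\omega(u)d(u,v)x(u,v)\\
\text{subject to} & \sum_{v\in V}x(u,v)=1\quad(\forall u\in V)\\
& 0\le x(u,v)\le y(v)\quad(\forall u,v\in V)\\
& x(u,v)=0\quad(\forall u,v\in V\text{ with }d(u,v)>L)\\
& y\in\mathbf P_{\mathbf M}.
\end{array}\tag{2}
$$

A feasible solution of (1) gives a 0/1 solution of (2) of the same cost. We solve (2) in polynomial time by the ellipsoid method. If it is infeasible, we report that (1) is infeasible. Otherwise, let $(x^*,y^*)$ be a rational optimal solution. Its value is at most $\mathsf{Opt}$.

A *ball* is a pair $B=(u,t)$ such that $u\in V$ and $t\le L$ is the distance from $u$ to some vertex, possibly $u$ itself. We call $u$ its *center* and $r(B):=t$ its *radius*. There are at most $|V|^2$ balls. We also write $B$ for the set $\{v\in V\mid d(u,v)\le t\}$, but different pairs count as different balls. Two balls *meet* if they have a common vertex.

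The *mass* of a ball $B$ is $m(B):=\min\{1,y^*(B)\}$. If $B$ has center $u$, the first two constraints of (2) give

$$m(B)\ge\sum_{v\in B}x^*(u,v).\tag{3}$$

The preprocessing selects a family $\mathcal K$ of balls.

> **Algorithm 1**
>
> 1. Sort the balls by decreasing mass, breaking ties by increasing radius. Set $\mathcal K:=\emptyset$.
> 2. For each ball $B$ in this order, add $B$ to $\mathcal K$ unless it meets a ball $A\in\mathcal K$ with $r(A)\le 2r(B)$. In that case, we say that $A$ *blocks* $B$.

**Lemma 2** *The following statements hold.*

(a) *Every ball $B$ meets a ball $A\in\mathcal K$ with $m(A)\ge m(B)$ and $r(A)\le 2r(B)$.*

(b) *If distinct balls $A,A'\in\mathcal K$ meet and $r(A')\le r(A)$, then $r(A')<r(A)/2$ and $m(A')<1$.*

*Proof* For (a), take $A=B$ if $B\in\mathcal K$, and otherwise take a ball that blocked $B$.

For (b), if $A'$ had been scanned before $A$, it would have blocked $A$. So $A$ was scanned first. Since it did not block $A'$, we have $r(A)>2r(A')$. Thus $A$ precedes $A'$ despite having a larger radius, and the tie-breaking rule gives $m(A')<m(A)\le1$. □

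## 4 Algorithm

We try to give every ball in $\mathcal K$ a nearby facility. A ball may open one of its own vertices, inherit the facility of a smaller ball that it meets, or go without. We describe these choices by a matching, in which a ball that goes without is matched to itself. Such a ball is then unavailable to larger balls, as it should be.

### 4.1 Construction of a fractional matching

For each vertex $v$, form the *list of $v$*. It starts with $v$ itself and continues with the balls of $\mathcal K$ that contain $v$, in increasing order of radius. These radii are distinct by Lemma 2(b). For $A\in\mathcal K$ and $v\in A$, let $p(A,v)$ be the entry immediately before $A$ in the list of $v$.

Let $G$ be the bipartite multigraph whose left side is $\mathcal K$, whose right side consists of $V$ and a second copy of $\mathcal K$, and whose edges and weights $q$ are as follows.

- For each $A\in\mathcal K$ and $v\in A$, there is an edge from $A$ to $p(A,v)$ of weight $y^*(v)/\max\{1,y^*(A)\}$.
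- For each $A\in\mathcal K$, there is an edge from $A$ to its own copy of weight $1-m(A)$.

The *load* of a node is the total weight of its edges.

**Lemma 3** *Every left node has load $1$. On the right side, every $v\in V$ has load at most $y^*(v)$, and every $A\in\mathcal K$ has load at most $1$.*

*Proof* At a left node $A$, the edges of the first kind have total weight $m(A)$, so the load is $1$.

The list of $v$ contributes at most one edge to each right node occurring in it, and this edge has weight at most $y^*(v)$. A vertex $v$ occurs only in its own list, so its load is at most $y^*(v)$. A ball $A$ occurs only in the lists of its vertices. If $m(A)<1$, its right load is therefore at most $y^*(A)+1-m(A)=1$. If $m(A)=1$, then by Lemma 2(b) it is the last entry of each of these lists, and its right load is $0$. □

### 4.2 Construction of a random independent set

**Lemma 4** *In polynomial time, we can list the outcomes of a random injective mapping $\pi\colon\mathcal K\to V\cup\mathcal K$ with the following properties, where $X:=\pi(\mathcal K)\cap V$.*

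(a) *In every outcome, $X$ is independent in $\mathbf M$, and each $\pi(A)$ is either $A$ or $p(A,w)$ for some $w\in A$.*

(b) *$\Pr[\pi(A)\neq A]=m(A)$ for all $A\in\mathcal K$, and $\Pr[v\in X]\le y^*(v)$ for all $v\in V$.*

*Proof* We define two matroids on the edges of $G$. A set of edges is independent in $\mathbf M_1$ if its left ends are distinct. It is independent in $\mathbf M_2$ if its right ends are distinct and those lying in $V$ form an independent set of $\mathbf M$. Thus $\mathbf M_1$ is a partition matroid. The matroid $\mathbf M_2$ is the direct sum of $\mathbf M$ and the free matroid on $\mathcal K$, with each element replaced by one parallel copy per incident edge.

Lemma 3 gives $q\in\mathbf P_{\mathbf M_1}$. It also gives $q\in\mathbf P_{\mathbf M_2}$: if the right ends of an edge set $F$ form the sets $W\subseteq V$ and $\mathcal A\subseteq\mathcal K$, then

$$q(F)\le y^*(W)+|\mathcal A|\le \mathrm{rk}_{\mathbf M}(W)+|\mathcal A|=\mathrm{rk}_{\mathbf M_2}(F).$$

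Take the random common independent set of Lemma 1. The number of its edges at a left node $A$ is at most $1$ and has expectation $1$, so it is always $1$. Let $\pi(A)$ be the right end of this edge. Independence in $\mathbf M_2$ shows that $\pi$ is injective and that $X$ is independent. Statement (b) follows from Lemma 3, because each edge $e$ is chosen with probability $q(e)$. □

### 4.3 Construction of the solution

**Lemma 5** *If $A\in\mathcal K$ and $\pi(A)\ne A$, then $d(v,X)\le4r(A)$ for every $v\in A$.*

*Proof* We use induction over $\mathcal K$ in increasing order of radius. Write $\pi(A)=p(A,w)$ with $w\in A$, and note that $d(v,w)\le2r(A)$. If $\pi(A)=w$, then $w\in X$ and we are done.

Otherwise $\pi(A)$ is a ball $A'$ containing $w$, and $r(A')<r(A)/2$ by Lemma 2(b). Since $\pi$ is injective and $\pi(A)=A'$, we have $\pi(A')\ne A'$. The induction hypothesis gives

$$d(v,X)\le d(v,w)+d(w,X)\le2r(A)+4r(A')\le4r(A).\qquad\square$$

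**Lemma 6** *For every $u\in V$, we have $d(u,X)\le5L$ in every outcome, and*

$$\mathbb E[d(u,X)]\le9\sum_{v\in V}d(u,v)x^*(u,v).$$

*Proof* Let $B=(u,t)$ be a ball, and let $A$ be the ball given by Lemma 2(a). With probability $m(A)\ge m(B)$, we have $\pi(A)\neq A$. In that event, Lemma 5 applied to a common vertex of $A$ and $B$ gives

$$d(u,X)\le t+4r(A)\le\min\{5L,\,9t\},\tag{4}$$

because $t\le L$ and $r(A)\le\min\{L,2t\}$.

The largest ball with center $u$ has mass $1$ by (3) and the third constraint of (2). For this ball, (4) holds in every outcome, which proves the first claim.

For the second claim, draw a vertex $w$ from the distribution $x^*(u,\cdot)$. Every possible value $t$ of $d(u,w)$ is the radius of a ball $B$ with center $u$. By (3) and (4),

$$\Pr[d(u,X)\le9t]\ \ge\ m(B)\ \ge\ \Pr[d(u,w)\le t].$$

The right-hand side increases only at these values of $t$, so the inequality between the two probabilities holds for every real $t$. Hence $9d(u,w)$ stochastically dominates $d(u,X)$, and $\mathbb E[d(u,X)]\le9\,\mathbb E[d(u,w)]$. □

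Our algorithm outputs the cheapest of the sets $X$ listed in Lemma 4.

**Theorem 1** *There is a deterministic polynomial-time algorithm that, for every instance of the problem (1), either correctly reports infeasibility or outputs a $(5,9)$-bicriteria approximation solution. In particular, this solution is an $(11,16)$-bicriteria approximation solution.*

*Proof* The case in which (2) is infeasible was handled in Section 3. In the other case, Lemmas 4 and 6 show that every listed set $X$ is independent and satisfies $d(u,X)\le5L$ for all $u\in V$. They also give

$$\mathbb E[\mathrm{cost}(X)]\le\sum_{v\in V}f(v)y^*(v)+9\sum_{u,v\in V}\omega(u)d(u,v)x^*(u,v)\le9\,\mathsf{Opt}.$$

The cheapest outcome costs at most this expectation. There are at most $|V|^2$ balls and $G$ has $O(|V|^3)$ edges, so every step takes polynomial time. □

### 4.4 Two variants

The proof of Kamiyama's theorem is now complete. We add two by-products, which are not needed for it.

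**Remark 1 (individual thresholds)** Suppose that each vertex $u$ has its own threshold $L_u$. Use $L_u$ in (2) and in the definition of the balls with center $u$. Only the bound $5L$ in (4) is lost, and the bound $9t$ for the largest ball with center $u$ gives $d(u,X)\le9L_u$. We thus obtain the guarantee $(9,9)$ in this setting, for which [3] gives $(21,12)$ and $(36,8)$.

**Remark 2 (a smaller cost factor)** For a common threshold, the shifted geometric grid of [12] gives the guarantee $(6,\,1+6/\ln3)$, where $1+6/\ln 3<6.47$.

Fix $\theta>0$. For $t>0$, let $g(t)$ be the least number of the form $\theta3^i$, $i\in\mathbb Z$, that is at least $t$, and let $g(0):=0$. In Algorithm 1, replace the test $r(A)\le2r(B)$ by $g(r(A))\le g(r(B))$. The proof of Lemma 2 now gives this inequality in (a). In (b), it gives $g(r(A'))\le g(r(A))/3<r(A)$ and $m(A')<1$. Lemmas 3 and 4 are unchanged.

The induction of Lemma 5 now gives $d(v,X)\le3g(r(A))$, and hence, by its last step, also $d(v,X)\le 2r(A)+3g(r(A'))\le5r(A)$. So (4) becomes $d(u,X)\le\min\{6L,\ t+3g(t)\}$. The proof of Lemma 6 then yields $d(u,X)\le 6L$ and

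$$\mathbb E[d(u,X)]\le\sum_{v\in V}\bigl(d(u,v)+3g(d(u,v))\bigr)x^*(u,v).$$

If $\theta=3^s$ with $s$ uniform in $[0,1)$, then $g(t)$ has mean $t\int_0^13^s\,ds=2t/\ln3$. Some $\theta$ therefore gives the cost factor $1+6/\ln3$. Decreasing $\theta$ until the grid contains a distance does not increase any $g(d(u,v))$. It therefore suffices to try each positive distance as $\theta$.

When $L$ is the diameter of $V$, this is a $6.47$-approximation algorithm for the matroid median problem. The smallest earlier ratio that we know of is the $7.081$ of [12].

## 5 Conclusion

We have proved Kamiyama's theorem, with the guarantee $(5,9)$, using one linear program, one greedy pass, and one application of matroid intersection. Bajpai and Chekuri [3] conjectured that the threshold factor $3$ can be achieved together with a constant cost factor. Our argument does not settle this conjecture, because a ball that inherits a facility may receive one lying outside it.
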